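\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\supp}{\mathrm{supp}}
\def\minim{\mathop{\hbox{minimize}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[thm]

\title{SUPPORT RECOVERY BY WEIGHTED $\ell_1$ MINIMIZATION:\\ A SHORT PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the guarantee of Mansour and Y{\i}lmaz that weighted $\ell_1$ minimization improves the accuracy of a support estimate when the signal decays quickly enough. We keep their restricted isometry condition and their constants. Earlier arguments sort the recovery error and decompose it into sparse pieces. We replace that machinery with one variance computation, based on Maurey's empirical method, which bounds the entire error vector. The weights then enter through a single application of the Cauchy--Schwarz inequality. The same proof works under a milder decay condition, and it needs the upper restricted isometry bound only for individual columns.
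\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing is concerned with reconstructing a nearly sparse signal $x\in\R^N$ from measurements $y=Ax$, where the $n\times N$ matrix $A$ has far fewer rows than columns. Recovery guarantees are often expressed through the \emph{restricted isometry property} (RIP). The RIP constant $\delta_s$ is the least $\delta\geq0$ for which
$$(1-\delta)\|u\|_2^2\leq\|Au\|_2^2\leq(1+\delta)\|u\|_2^2$$
whenever $u$ has at most $s$ nonzero entries. Cand\`es, Romberg and Tao \cite{CRT} showed that $\ell_1$ minimization recovers $x$ stably when these constants are small.

If a set $\widetilde T$ is believed to contain the large entries of $x$, one can penalize those entries less by solving
\begin{equation}\label{eq:wL1}
\minim_{u\in\R^N}\ \|u\|_{1,\w}:=\sum_i\w_i|u(i)|\quad\text{subject to}\quad Au=y,
\end{equation}
where $\w_i=\omega\in[0,1]$ on $\widetilde T$ and $\w_i=1$ elsewhere. Friedlander, Mansour, Saab and Y{\i}lmaz \cite{FMSY} proved that taking $\omega<1$ relaxes the RIP condition when $\widetilde T$ is more than $50\%$ accurate. Later works allow several weights \cite{MY11,NSW} or weaken the RIP condition further \cite{CL}. Mansour and Y{\i}lmaz \cite{MY12} proposed the \emph{support driven reweighted $\ell_1$} (SDRL1) algorithm, in which each solution supplies the next support estimate. Their main result \cite[Proposition 3.1]{MY12} gives a decay condition on $x$ under which the new estimate is more accurate than the old one.

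In this paper, we prove that result directly from the definition of the RIP. Section \ref{sec:error} reviews the existing arguments and proves the one lemma that we need. Section \ref{sec:theory} states and proves the guarantee, and Section \ref{sec:numerical} compares the constants in an example. No result from the literature is used in the proofs.

\section{Bounding the recovery error}\label{sec:error}

The error $h$ of a solution to \eqref{eq:wL1} satisfies $Ah=0$ but need not be sparse, so the RIP does not apply to it directly. We first describe the usual way around this and then the way taken here. We write $u_T$ for the vector that equals $u$ on the index set $T$ and vanishes elsewhere, and $T_0$ for the support of the best $k$-term approximation of $x$.

\subsection{The block decomposition}

The outline in \cite{MY12} passes from the RIP to the null space property of \cite{CDD}, then to a weighted $\ell_1$-$\ell_1$ instance optimality bound whose proof is omitted, and then to a calculation from \cite{MY11}. The shortest complete route that we know of in the literature is to prove the $\ell_2$ error bound of \cite[Theorem 3]{FMSY} and then compare entries. Besides a cone constraint, that proof has five steps, modelled on \cite{CRT}:
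\begin{enumerate}\itemsep0pt
\item[(i)] sort $h_{T_0^c}$ and cut it into blocks $T_1,T_2,\dots$;
\item[(ii)] bound the $\ell_2$ norm of each later block by the $\ell_1$ norm of its predecessor;
\item[(iii)] apply the RIP to $T_0\cup T_1$ and to every later block, and sum;
\item[(iv)] dominate the error on the wrongly guessed indices $\widetilde T\setminus T_0$ by the error on $T_1$;
\item[(v)] estimate $h$ outside $T_0\cup T_1$ separately, and combine the estimates.
\end{enumerate}
The sharper analysis in \cite{CL} also sorts and splits $h$, and it relies on the polytope decomposition of Cai and Zhang \cite{CZ}.

\subsection{Sampling the tail}

The following lemma takes the place of all five steps.

\begin{lem}\label{lem:sample}
Let $k,m$ be positive integers with $\delta_{k+m}<1$. If $Ah=0$ and $|T|\leq k$, then
$$(1-\delta_{k+m})\|h\|_2^2\leq\frac{1+\delta_1}{m}\,\|h_{T^c}\|_1^2.$$
\end{lem}

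\begin{proof}
Put $L=\|h_{T^c}\|_1$ and let $e_1,\dots,e_N$ be the standard basis. Let the random vector $Y$ equal $L\,\mathrm{sgn}(h(i))\,e_i$ with probability $|h(i)|/L$ for $i\notin T$ (take $Y=0$ if $L=0$), so that $\E Y=h_{T^c}$. For independent copies $Y_1,\dots,Y_m$ of $Y$, the vector
$$Z=h_T+\tfrac1m(Y_1+\dots+Y_m)$$
is $(k+m)$-sparse and has mean $h$. Since $Ah_T=-\E AY$, the vector $AZ$ is the average of the $m$ independent centered vectors $AY_l-\E AY$. Hence
\begin{equation}\label{eq:variance}
(1-\delta_{k+m})\|h\|_2^2\leq(1-\delta_{k+m})\,\E\|Z\|_2^2\leq\E\|AZ\|_2^2
=\frac{\E\|AY\|_2^2-\|\E AY\|_2^2}{m}\leq\frac{(1+\delta_1)L^2}{m},
\end{equation}
by Jensen's inequality, the RIP for $Z$, and the RIP for the $1$-sparse vector $Y$.
\end{proof}

The sampling device is Maurey's empirical method \cite{Pisier}. Oliveira \cite{Oliveira} and Lecu\'e and Mendelson \cite[Lemma 2.7]{LM} used it, with the same second moment calculation, to extend lower bounds beyond sparse vectors. They sample the whole vector, which leads to $\|h\|_1$ on the right-hand side. Keeping some coordinates fixed and sampling the others appears in Rudelson and Zhou \cite[Section 2]{RZ}. Lemma \ref{lem:sample} combines these two ideas, and our observation is that the combination fits the weighted problem with no loss in the constants. Only $h_{T^c}$ appears on the right, which preserves the RIP condition of \cite{MY12}. All of $h$ appears on the left, so the indices in $\widetilde T\setminus T_0$ need no separate treatment.

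\section{Theoretical results}\label{sec:theory}

Label the coordinates so that $|x(1)|\geq\dots\geq|x(N)|$. For an integer $s$, let $u_s$ be the best $s$-term approximation of $u$, with ties resolved in favor of the smaller index. Thus $T_0=\supp(x_k)$. The \emph{accuracy} of a set is the fraction of its elements that lie in $T_0$. Let $\hat x^\omega$ be any solution of \eqref{eq:wL1} with $y=Ax$, and put $T_\omega=\supp(\hat x^\omega_k)$. As in \cite{FMSY}, we take $ak$ below to be an integer; Remark \ref{rem:round} shows that this is inessential.

\begin{prop}[Mansour and Y{\i}lmaz \cite{MY12}]\label{prop:main}
Let $\widetilde T$ have $k$ elements and accuracy $\alpha_0=s_0/k$, where $k/2<s_0<k$, and put $\gamma=\omega+(1-\omega)\sqrt{2-2\alpha_0}$. Assume that
\begin{equation}\label{eq:rip}
\delta_{(a+1)k}<\frac{a-\gamma^2}{a+\gamma^2}
\end{equation}
for some $a>1$. Let $d_1$ be a positive integer such that $S=\supp(x_{s_0+d_1})$ has at most $k$ elements and
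\begin{equation}\label{eq:decay}
|x(s_0+d_1)|\geq(\omega\eta+1)\|x_{T_0^c}\|_1+(1-\omega)\eta\|x_{T_0^c\cap\widetilde T^c}\|_1,
\end{equation}
with $\eta$ as in \eqref{eq:eta}. Then $S\subseteq T_\omega$.
\end{prop}

\begin{rem}
The constant $\eta=\eta_\omega(\alpha_0)$ of \cite{MY12} can be written as
\begin{equation}\label{eq:eta}
\eta=\frac{2(1+\theta)}{1-\gamma\theta},\qquad\text{where}\quad
\theta=\frac{\sqrt{1+\delta_{ak}}}{\sqrt a\,\sqrt{1-\delta_{(a+1)k}}}.
\end{equation}
Condition \eqref{eq:rip} says that $\gamma^2(1+\delta_{(a+1)k})<a(1-\delta_{(a+1)k})$. Since $\delta_{ak}\leq\delta_{(a+1)k}$, it gives $\gamma\theta<1$.
\end{rem}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Put $h=\hat x^\omega-x$ and
$$R=\|x_{T_0^c}\|_{1,\w}=\omega\|x_{T_0^c}\|_1+(1-\omega)\|x_{T_0^c\cap\widetilde T^c}\|_1,$$
so that the right-hand side of \eqref{eq:decay} is $\|x_{T_0^c}\|_1+\eta R$. Let $v$ equal $\w$ on $T_0$ and $1-\w$ off $T_0$. In terms of indicator vectors, $v=\omega\mathbf 1_{T_0}+(1-\omega)\mathbf 1_{T_0\triangle\widetilde T}$. The symmetric difference has at most $2(k-s_0)$ elements, so $\|v\|_2\leq\gamma\sqrt k$.

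Minimality gives $\|x+h\|_{1,\w}\leq\|x\|_{1,\w}$. By the triangle inequality on $T_0$ and on $T_0^c$,
\begin{equation}\label{eq:chain}
2R\ \geq\ \|h_{T_0^c}\|_{1,\w}-\|h_{T_0}\|_{1,\w}
\ =\ \|h_{T_0^c}\|_1-\sum_iv(i)|h(i)|
\ \geq\ \Big(\frac1\theta-\gamma\Big)\sqrt k\,\|h\|_2.
\end{equation}
The last step is Lemma \ref{lem:sample}, with $m=ak$ and $\delta_1\leq\delta_{ak}$, together with Cauchy--Schwarz.

If $R=0$, then $h=0$ and $T_\omega=T_0\supseteq S$. If $R>0$, take any $j\in S$ and $i\notin T_0$. By \eqref{eq:decay} we have $|x(j)|-|x(i)|\geq\eta R>0$, so $i\neq j$. By \eqref{eq:chain} and $k\geq2$,
\begin{equation}\label{eq:gap}
|h(i)|+|h(j)|\leq\sqrt2\,\|h\|_2\leq\sqrt{\frac2k}\,\frac{2\theta}{1-\gamma\theta}\,R<\eta R\leq|x(j)|-|x(i)|.
\end{equation}
Thus $|\hat x^\omega(j)|>|\hat x^\omega(i)|$ for every $i\in T_0^c$. This set has at least $N-k$ elements, and it is nonempty because $s_0<k$. So $\hat x^\omega(j)$ is nonzero and is among the $k$ largest entries of $\hat x^\omega$, that is, $j\in T_\omega$.
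\end{proof}

Proposition \ref{prop:main} shows that one weighted solve raises the accuracy from $s_0/k$ to at least $(s_0+d_1)/k$, provided $x(s_0+d_1)\neq0$. The first two steps of \eqref{eq:chain} are the cone constraint of \cite{FMSY}, with its two weighted terms collected into the vector $v$. The following remarks concern the scope of the statement.

\begin{rem}
The requirement $|S|\leq k$ is implicit in \cite{MY12}. It loses nothing, since the conclusion $S\subseteq T_\omega$ implies it. It also follows from \eqref{eq:decay} in all but one degenerate case. Indeed, if $|S|>k$, then $x(k+1)\neq0$ and \eqref{eq:decay} gives $|x(k+1)|\geq\|x_{T_0^c}\|_1+\eta R$. This forces $x$ to have exactly $k+1$ nonzero entries, with $\omega=0$, $k+1\in\widetilde T$ and $s_0+d_1=k+1$. In that case $x$ is recovered exactly, but $S$ is too large to fit in $T_\omega$.
\end{rem}

\begin{rem}\label{rem:more}
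The proof gives more than is stated. By \eqref{eq:gap}, when $s_0+d_1\leq k$ we may replace \eqref{eq:decay} with
\begin{equation}\label{eq:milder}
|x(s_0+d_1)|>|x(k+1)|+\sqrt{\frac2k}\,\frac{2\theta}{1-\gamma\theta}\,R.
\end{equation}
We may also define $\theta$ with $\delta_1$ in place of $\delta_{ak}$, and assume only $\gamma\theta<1$ in place of \eqref{eq:rip}. Finally, \eqref{eq:chain} holds for any $\w\in[0,1]^N$ with $R=\|x_{T_0^c}\|_{1,\w}$ and $\gamma=\|\w-\mathbf 1_{T_0^c}\|_2/\sqrt k$. So the argument also covers the three-level weights of SDRL1 whenever this $\gamma$ satisfies $\gamma\theta<1$.
\end{rem}

\begin{rem}\label{rem:round}
Suppose that $ak$ is not an integer. If fractional RIP orders are rounded up, as in \cite{CL}, the proof is unchanged with $m=\lceil ak\rceil$. If they are rounded down, take $m=\lfloor ak\rfloor\geq2$. It then suffices to have Lemma \ref{lem:sample} with denominator $m+1$ in place of $m$, which follows by keeping the terms discarded in \eqref{eq:variance}. Write $g=h_{T^c}$ and $\lambda=1-\delta_{k+m}$. We have $\E\|Z\|_2^2=\|h\|_2^2+(L^2-\|g\|_2^2)/m$ and $\|\E AY\|_2^2=\|Ah_T\|_2^2\geq\lambda(\|h\|_2^2-\|g\|_2^2)$, so
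$$\lambda\big((m+1)\|h\|_2^2+L^2-2\|g\|_2^2\big)\leq(1+\delta_1)L^2.$$
This settles the case $2\|g\|_2^2\leq L^2$. Otherwise $\|g\|_\infty\geq\|g\|_2^2/L>L/2$. Add the index of the largest entry of $g$ to $T$ and apply the lemma with $(k+1,m-1)$. This gives the denominator $4(m-1)\geq m+1$.
\end{rem}

Next we record the companion result \cite[Proposition 3.2]{MY12} on intersecting two support estimates. It is phrased there in terms of equiprobable indices, and it reduces to counting.

\begin{prop}\label{prop:intersection}
Let $\widetilde T$ have $k$ elements and accuracy $s_0/k>0$, and suppose that $\widetilde T$ and $T_\omega$ both contain $\supp(x_{s_0})$. Put $\Omega=\widetilde T\cap T_\omega$ and $\rho=|\Omega|/k$. Then $\Omega$ has accuracy $s_0/(\rho k)$.
\end{prop}

\begin{proof}
We have $\supp(x_{s_0})\subseteq T_0\cap\Omega\subseteq T_0\cap\widetilde T$, and both outer sets have $s_0$ elements.
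\end{proof}

\section{Numerical comparison}\label{sec:numerical}

We evaluate the constants for $k=200$, $a=3$, $\omega=1/2$, $\alpha_0=7/8$ and $\delta_{3k}=\delta_{4k}=1/2$. Here $\gamma=3/4$, $\theta=1$ and $\eta=16$, and \eqref{eq:rip} holds. Condition \eqref{eq:decay} requires $|x(s_0+d_1)|$ to be at least $\|x_{T_0^c}\|_1+16R$, whereas \eqref{eq:milder} requires it to exceed $|x(k+1)|+0.8R$.

Most of this gain comes from measuring the error in $\ell_2$, and that part is also available from \cite[Theorem 3]{FMSY}. That theorem yields \eqref{eq:milder} with $2(\theta+a^{-1/2})$ in place of the numerator $2\theta$, which is about $|x(k+1)|+1.26R$ in this example. The extra term $a^{-1/2}$ is the cost of step (v) of the block decomposition, which Lemma \ref{lem:sample} removes.

\end{document}
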